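\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\relu}{ReLU}

\begin{document}

\title{The Sample Complexity of Neural Lyapunov Functions\\ for Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural Lyapunov function is trained on finitely many states, and its training loss is read as a bound on the growth rate of the system. For switched linear systems this loss has been observed to fall below the joint spectral radius, so that an unstable system can appear stable. It was not known how much data rules this out.

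We determine this amount. For ReLU networks with $L\ge2$ hidden layers of width $m\ge\mathrm{poly}(1/\eps)$, the number of random states needed for the loss to be a valid bound up to a relative error $\eps$ is
\[ m^{\Theta\left(L/(\eps\log(1/\eps))\right)}. \]
The upper bound holds for every strongly irreducible set of invertible matrices, with no assumption on the weights, the Lipschitz constant or the conditioning of the network. The lower bound holds on a set of systems of positive measure in every dimension $n\ge2$, and for the planar benchmark on which the method was introduced. For a class of planar systems we also find the exact exponent in terms of the number of linear pieces: it is the reciprocal of a fractal dimension.
\end{abstract}

\section{Introduction}

Neural networks are widely used as templates for Lyapunov functions. When a model is available, the trained network can be verified afterwards \cite{Chang,Yarbrough}. In the model-free setting, one only knows that the Lyapunov inequality holds at the sampled states, and one must decide what this says about the system.

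Debauche, Edwards, Jungers and Abate \cite{DEJA} proposed switched linear systems as a test case for this question. Stability is then governed by the \emph{joint spectral radius} (JSR), and the training loss is an estimate of it. They bounded the size of a network that can approximate the JSR. They also found experimentally that the loss can drop below the JSR, and they left open how much data a given accuracy requires.

Existing guarantees do not answer this. Those for black-box switched systems use quadratic or sum-of-squares templates \cite{Kenanian,Rubbens}; see \cite{Vuille} for a recent account. For general learned certificates, Boffi et al.\ \cite{Boffi} bound the measure of the set where the inequality fails. To deduce stability they need bounds on the derivatives and the conditioning of the certificate, as does the theory of almost Lyapunov functions \cite{Liu}. The networks of \cite{DEJA} obey no such bounds, so one visit to a tiny set can undo any amount of decrease.

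Our first result is a guarantee that needs only the size of the network (Theorem~\ref{thm:upper}). It rests on a fact about switched systems: a trajectory can grow almost as fast as the JSR while keeping a quantified distance from any given finite family of hyperplanes (Theorem~\ref{thm:escape}).

Our second result is a matching lower bound (Theorems~\ref{thm:lower} and~\ref{thm:main}). The data requirement is exponential in the depth and almost exponential in $1/\eps$, already for two $2\times2$ matrices. In particular, a network of fixed width and depth $O(\log N)$ can make an unstable system look stable on $N$ random states. This network does not depend on the data, so a validation set of the same size does not detect it either.

Our third result gives the exact exponent for piecewise linear functions of separated positive systems in the plane (Theorem~\ref{thm:plane}). We then return to the two benchmarks of \cite{DEJA}, and show that convexity removes the exponential cost.

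\subsection{Notation}
We write $\langle M\rangle=\{1,\dots,M\}$. The Euclidean norm is $|x|$ and its operator norm is $\|A\|$; the $\ell_1$ versions are $|x|_1$ and $\|A\|_1$. The uniform probability on the unit sphere is $\mu$. A subset of the sphere is \emph{$t$-dense} if every unit vector is within distance $t$ of it. All hyperplanes contain the origin. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the system and may change from line to line. For $0<\eps\le1/2$ we set
\[ \varphi(\eps):=\frac{1}{\eps\log(1/\eps)}. \]

\section{Background}

\subsection{Switched systems and joint spectral radius}

Let $\Sigma=\{A_1,\dots,A_M\}\subset\R^{n\times n}$ with $n\ge2$. A \emph{trajectory} is a sequence with $x_{k+1}=A_{\sigma(k)}x_k$ and $\sigma(k)\in\langle M\rangle$. For a word $w=w_1\cdots w_k$ over $\langle M\rangle$, of length $|w|=k$, put $A_w=A_{w_1}\cdots A_{w_k}$. The JSR is
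\[ \rho=\rho(\Sigma):=\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k}, \]
and the system is stable if and only if $\rho<1$. If $\Sigma$ is \emph{irreducible}, meaning that it has no nontrivial common invariant subspace, then $\|A_w\|\le C\rho^{|w|}$. Whenever this bound holds, there is an \emph{extremal norm}, for which $\|A_i\|_\star\le\rho$ for all $i$. See \cite{Jungers}.

\begin{defn}[Strong irreducibility]
The set $\Sigma$ is \emph{strongly irreducible} if no finite union of proper nonzero subspaces is invariant under all the $A_i$.
\end{defn}
\noindent For $M\ge2$, almost every $\Sigma$ is strongly irreducible and consists of invertible matrices. Indeed, outside a null set, $A_1^k$ and $A_2^k$ generate the full matrix algebra for every $k\ge1$. Our upper bound needs nothing more. The lower bounds use the next two notions.

\begin{defn}[Isolated optimal cycle]
Given a word $\pi$, let $\nu(w)$ be the least number of blocks in a factorization of $w$ into single letters and factors of $\pi\pi\pi\cdots$. The set $\Sigma$ has an \emph{isolated optimal cycle} if, for some $\pi$ and all $w$,
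\[ \|A_w\|\le C\rho^{|w|}e^{-c\nu(w)}. \]
\end{defn}
\noindent This is a variant of the dominant products of Guglielmi and Protasov \cite{GP}. It can be checked with an invariant polytope, as in Example~\ref{ex:low}.

\begin{defn}[Separated system]
Let $\cK=\R^n_+\cup(-\R^n_+)$. The set $\Sigma$ is \emph{separated} if $M\ge2$, the $A_i$ are invertible with positive entries, and $A_i\cK\cap A_j\cK=\{0\}$ for $i\ne j$.
\end{defn}

\subsection{Extremal products}

We use the following form of a theorem of Morris.

\begin{thm}[Theorem~2.2 in \cite{Morris}]\label{thm:morris}
Consider a finite set of real invertible matrices with JSR $1$ and bounded products. There are products $Q_0=I,Q_1,Q_2,\dots$, each obtained from the previous one by left multiplication by a matrix of the set, nonzero projections $\Pi=\Pi_0,\Pi_1,\dots$, and constants $C_0\ge1$ and $\xi\in(0,1)$ with the following properties. For all $v$ and $j\le k$, we have $\Pi_kQ_k=Q_k\Pi$, $\|\Pi_k\|\le C_0$, and
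\[ C_0^{-1}|\Pi v|\le|Q_k\Pi v|\le C_0|\Pi v|,\qquad |Q_k(I-\Pi)v|\le C_0\,\xi^{k-j}\,|Q_j(I-\Pi)v|. \]
For every $\eta>0$, the set of $k$ with $\|\Pi_k-\Pi\|\le\eta$ is infinite and has bounded gaps.
\end{thm}
\noindent Morris constructs a continuous invariant splitting of $\mathbb C^n$ over a minimal subshift. We have restricted it to one orbit, and the last assertion is the uniform recurrence of that orbit. The splitting is real, because its two subspaces consist of the vectors with bounded backward orbit and of those whose forward orbit tends to zero.

\subsection{ReLU networks and CPWL functions}

\begin{defn}[Candidate]
A \emph{candidate} is a continuous piecewise linear (CPWL) function $V:\R^n\to\R$ that is positive outside the origin. It has \emph{at most $p$ pieces} if $\R^n$ is a union of $p$ polyhedral cones on each of which $V$ is linear. The set of these candidates is $\cV_p$. The set $\cN(L,m)$ consists of the candidates represented by a ReLU network with $L$ hidden layers of at most $m$ neurons, no biases and nonnegative output weights.
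\end{defn}
\noindent This is the architecture trained in \cite{DEJA}. Each layer cuts each existing cone by at most $m$ hyperplanes, so
\begin{equation}\label{eq:pieces}
\cN(L,m)\subseteq\cV_p\qquad\text{for }p=(m+1)^{nL}.
\end{equation}

\section{Problem Statement}

Let $S$ consist of $N$ independent points with law $\mu$. The method of \cite{DEJA} estimates the JSR by minimizing the loss
\[ \cL(V,S):=\max_{i\in\langle M\rangle}\ \max_{x\in S}\ \frac{V(A_ix)}{V(x)}. \]
If $S$ were the whole sphere, the loss would be at least $\rho$. For a class $\cV$ of candidates and $\gamma<\rho$, let $N^*(\cV,\gamma)$ be the least $N$ such that, with probability at least $1/2$, every $V\in\cV$ satisfies $\cL(V,S)\ge\gamma$. This is the amount of data that prevents the class from certifying the unstable system $\Sigma/\gamma$.

\begin{Problem}\label{prob}
Is $N^*(\cN(L,m),(1-\eps)\rho)$ finite when the weights are unrestricted? How does it depend on the depth, the width and the accuracy?
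\end{Problem}

\section{Theoretical Results}

All statements are invariant under scaling, so we take $\rho=1$ in the proofs of this section.

\subsection{Fast Trajectories that Avoid Hyperplanes}

Throughout this subsection, $\Sigma$ is a strongly irreducible set of invertible matrices with $\rho=1$. We build a random switching signal that loses only $\eps$ per step, and whose trajectory comes within $t$ of a given hyperplane with probability roughly $t^{c/\varphi(\eps)}$. For a fixed random walk, Guivarc'h's regularity theorem \cite{Guivarch} gives some positive exponent. The difficulty here is to obtain the right dependence on $\eps$. We borrow the use of a finite set of connecting products from \cite{AMS}, and the descent on dimension is in the spirit of \cite{EMO}.

Let $\Gamma$ be the semigroup generated by $I$ and the transposes $A_i^\top$. It is bounded and strongly irreducible. Apply Theorem~\ref{thm:morris} to the transposes, and enlarge $C_0$ so that it bounds the norms in $\Gamma$. Let $F$ be the range of $\Pi$, and let $\det_F(g)$ be the determinant of $\Pi g:F\to F$. A vector $v$ is \emph{$\eta$-captured} if $|v-\Pi v|\le3\eta|v|$.

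We recall some standard facts \cite[Chapter~6]{BQ}. The Zariski closure $G$ of $\Gamma$ in $\mathrm{GL}_n(\R)$ is a group. Its identity component $G^0$ is an irreducible variety and a normal subgroup of finite index, and $\Gamma_0:=\Gamma\cap G^0$ is Zariski dense in it. The group $G^0$ acts irreducibly on $\R^n$, since the translates of a $G^0$-invariant subspace form a finite invariant union.

The polynomials of degree at most $n+2$ form a finite-dimensional space. We can therefore fix a finite set $\cG\subset\Gamma_0$, containing $I$, such that any of them that vanishes on $\cG$ vanishes on $G^0$. Since $G^0$ is an irreducible variety, we obtain:
\begin{itemize}
\item[(G)] If two polynomials have degrees summing to at most $n+2$ and neither vanishes identically on $G^0$, then both are nonzero at some $g\in\cG$.
\end{itemize}

The first lemma gives a long product that brings any vector close to $F$ with high probability, at a bounded cost in growth.

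\begin{lem}\label{lem:capture}
There are $\eta_0,c_2\in(0,1/2]$ with the following property. For all $\eta\in(0,\eta_0]$ and $\kappa>0$ there are $C'$ and $s_0$ such that, for every integer $s\ge s_0$, some random product $W\in\Gamma$ of length between $s^n$ and $C's^n$ satisfies:
\begin{itemize}
\item[(i)] for each $a\neq0$, the vector $Wa$ is $\eta$-captured with probability at least $1-C'/s$;
\item[(ii)] for every outcome, $|Wv|\ge c_2|\Pi v|$ whenever $|\Pi v|\ge\kappa|v|$.
\end{itemize}
\end{lem}

\begin{proof}
Apply (G) to $\det_F(g)$ and $|\Pi ge|^2$, and use compactness. We get $c_1\in(0,1]$ such that every unit vector $e$ has a \emph{connector}, that is, some $g\in\cG$ with $\det_F(g)\ne0$ and $|\Pi ge|\ge c_1$. After decreasing $c_1$ and choosing $\eta_0$ small, every $g\in\cG$ with $\det_F(g)\ne0$ also satisfies $|\Pi gv|\ge c_1|v|$ for all $\eta_0$-captured $v$. Put $c_2=(c_1/(2C_0))^n$. In the rest of this proof, constants may depend on $\eta$ and $\kappa$.

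Let $0=k_0<k_1<\cdots$ be the times with $\|\Pi_k-\Pi\|\le\eta$, so that $j\le k_j\le Cj$. Put $U_j=Q_{k_j}$ and, for $v\neq0$,
\[ \chi_j(v)=\frac{|U_j(I-\Pi)v|}{|U_j\Pi v|}\in[0,\infty]. \]
Theorem~\ref{thm:morris} gives $\chi_{j'}\le C_0^3\xi^{j'-j}\chi_j$ for $j\le j'$. For $\Delta\ge1$ we have:
\begin{itemize}
\item[(a)] if $\chi_j(v)\le\eta$, then $U_jv$ is $\eta$-captured and $|U_jv|\ge|\Pi v|/(2C_0)$;
\item[(b)] if $\chi_j(v)\ge e^\Delta$, then $|\Pi_{k_j}U_jv|\le2e^{-\Delta}|U_jv|$;
\item[(c)] for each $v$, at most $C\Delta$ indices $j$ fall under neither case.
\end{itemize}
For $s_0$ large, case (a) holds whenever $j>s_0$ and $|\Pi v|\ge\min(\kappa,c_1/C_0)|v|$.

We define $W=X_n\cdots X_1$ together with subspaces $E_i$ of dimension $n-i$, starting from $E_0=\R^n$. At step $i$, pick a unit vector $e\in E_{i-1}$ and a connector $g_i$ for it; for $i=1$ take $e\in F$ and $g_1=I$. Draw $j$ uniformly from the integers in $(s^{n+1-i},2s^{n+1-i}]$ and set $X_i=U_jg_i$. The vector $z=\Pi_{k_j}X_ie$ has norm at least $c_1/C_0$. Let
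\[ E_i=\{v\in X_iE_{i-1}:\ \langle\Pi_{k_j}v,z\rangle=0\}. \]
Projecting a vector onto $X_iE_{i-1}$ and then subtracting a multiple of $X_ie$ shows that, for a constant $C_1$,
\begin{equation}\label{eq:dist}
\dist(v,E_i)\le C_1\big(\dist(v,X_iE_{i-1})+|\Pi_{k_j}v|\big)\qquad\text{for all }v.
\end{equation}

By (a), each $X_i$ maps captured vectors to captured vectors and multiplies their norm by at least $c_1/(2C_0)$. A vector as in (ii) falls under (a) at the first step. This proves (ii).

For (i), put $a_i=X_i\cdots X_1a$ and $\Delta_i=Ks^{n-i}$. Choose the constant $K\ge1$ so large that $3C_1e^{-K}<1$ and that $X_i$, a product of length at most $Cs^{n+1-i}$, has condition number at most $e^{\Delta_{i-1}/2}$. Consider the property
\[ (\mathrm P_i)\qquad a_i\text{ is $\eta$-captured,}\quad\text{or}\quad\dist(a_i,E_i)\le3C_1e^{-\Delta_i}|a_i|. \]
It holds for $i=0$. Suppose $(\mathrm P_{i-1})$ holds. If $a_{i-1}$ is captured, so is $a_i$. Otherwise, for $s\ge4$,
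\[ \dist(a_i,X_iE_{i-1})\le3C_1e^{-\Delta_{i-1}/2}|a_i|\le e^{-\Delta_i}|a_i|. \]
Apply (c) to $g_ia_{i-1}$ with $\Delta=\Delta_i$. Except with conditional probability $C\Delta_i/s^{n+1-i}\le C/s$, either (a) or (b) holds, and $(\mathrm P_i)$ follows, using \eqref{eq:dist} in case (b). Hence $(\mathrm P_n)$ has probability at least $1-C/s$. Its second alternative is impossible because $E_n=\{0\}$.
\end{proof}

We now chain these products so that every fixed vector grows almost as fast as the norm of the product, uniformly in the number of factors.

\begin{lem}\label{lem:chain}
For all integers $s\ge C$ and $R\ge1$, one can draw successively products $B_1,\dots,B_R\in\Gamma$, of lengths between $s^n$ and $Cs^n$, such that:
\begin{itemize}
\item[(i)] for every outcome, $\|B_R\cdots B_1\|\ge e^{-CR}$;
\item[(ii)] given the draws for $B_1,\dots,B_i$, for every unit vector $a$ and integer $u\ge1$,
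\[ \Pr\Big(|B_R\cdots B_{i+1}a|<e^{-Cus^n}\|B_R\cdots B_{i+1}\|\Big)\le s^{-u/3}. \]
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: constants.} All the constants $c_j$ are taken in $(0,1]$. Let $\mathcal C$ be the closure of the set of positive multiples of elements of $\Gamma$. It is a semigroup. Take $P\in\mathcal C$ of norm $1$ and of minimal nonzero rank $d$. We may assume that $P$ is a limit of positive multiples of elements of $\Gamma_0$: pass to an approximating sequence in one coset of $G^0$, and multiply by an element of $\Gamma$ in the inverse coset.

By compactness, the $d$-th singular value of every $X\in\mathcal C$ is at least $c_3\|X\|$. For such $X$, the matrix $XP$ is zero or has the same kernel as $P$. Hence
\begin{equation}\label{eq:P}
|XPz|\ge c_3\|XP\|\,|Pz|\qquad(X\in\mathcal C,\ z\in\R^n).
\end{equation}
By (G) and compactness there is $c_4$ such that, for every vector $v$ and matrix $Y$, some $Z\in\cG$ satisfies
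\begin{equation}\label{eq:Z}
|PZv|\ge c_4|v|\qquad\text{and}\qquad\|PZY\|\ge c_4\|Y\|.
\end{equation}
Let $c_5$ be a lower bound for the nonzero values of $\|\Pi gP\|$ with $g\in\cG$, and put
\[ c_6=c_2c_4c_5,\qquad c_7=\min\Big\{\frac{c_3c_6}{4C_0},\ \min_{g\in\cG}\frac{\|gP\|}{\|g\|}\Big\},\qquad\zeta=\frac{c_3c_6c_7}{2C_0}. \]
Fix $H\in\Gamma_0$ and $\lambda>0$ such that $\hat H=\lambda H$ satisfies $\|\hat H-P\|\le\zeta$.

For $Z\in\cG$, the polynomial $g\mapsto\det_F(gHZ)$ equals $1$ at $(HZ)^{-1}\in G^0$. By (G) there is $g(Z)\in\cG$ with $\Pi g(Z)P\ne0$ and $\det_F(g(Z)HZ)\ne0$. We can thus fix $\eta\le\eta_0$ and $\kappa\le c_5/C_0$ such that
\begin{equation}\label{eq:kappa}
|\Pi g(Z)HZv|\ge\kappa\,|g(Z)HZv|\qquad\text{for all }Z\in\cG\text{ and all $\eta$-captured }v.
\end{equation}
We use Lemma~\ref{lem:capture} with these $\eta$ and $\kappa$. There is no circularity, because $c_2$ does not depend on them.

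\emph{Step 2: the products.} Take $g_0\in\cG$ with $\Pi g_0P\ne0$. For $i\ge1$, draw an independent copy $W_i$ of $W$ and put $Y_i=W_ig_{i-1}P$. Draw $Z_i$ uniformly among the $Z\in\cG$ with $\|PZY_i\|\ge c_4\|Y_i\|$, and set
\[ g_i=g(Z_i),\qquad B_i=g_iHZ_iW_i,\qquad X_i=Z_iW_ig_{i-1}. \]
Apply Lemma~\ref{lem:capture}(ii) to $g_{i-1}Pz$, where the unit vector $z$ attains $\|\Pi g_{i-1}P\|$. This gives $\|Y_i\|\ge c_2c_5$, and so $\|PX_iP\|\ge c_6$.

Let $\Theta_i=\lambda^{R-i}B_R\cdots B_{i+1}g_i\in\mathcal C$, so that $\Theta_{i-1}=\Theta_i\hat HX_i$. We claim that $\|\Theta_iP\|\ge c_7\|\Theta_i\|$ for all $i$. This holds for $i=R$. If it holds for $i$, then \eqref{eq:P} gives
\begin{align*}
\|\Theta_{i-1}P\|&\ge c_3c_6\|\Theta_iP\|-\zeta C_0\|\Theta_i\|\ge\tfrac12c_3c_6\|\Theta_iP\|,\\
\|\Theta_{i-1}\|&\le C_0\big(\|\Theta_iP\|+\zeta\|\Theta_i\|\big)\le2C_0\|\Theta_iP\|.
\end{align*}
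The claim follows by downward induction. Iterating the first line proves (i).

\emph{Step 3: proof of (ii).} Put $a_j=B_j\cdots B_{i+1}a$. Call $j>i$ a \emph{success} if $|PZ_jW_ja_{j-1}|\ge c_4|W_ja_{j-1}|$, and a \emph{miss} if $W_ja_{j-1}$ is not $\eta$-captured. Given the past, a success has probability at least $1/\#\cG$ by \eqref{eq:Z}, and a miss has probability at most $C/s$.

If $j$ is a success, then $z=Z_jW_ja_{j-1}$ satisfies $|Pz|\ge c_4|z|/C_0$. By \eqref{eq:P} and the claim,
\[ |\Theta_j\hat Hz|\ge\big(c_3c_4c_7/C_0-\zeta\big)\|\Theta_j\|\,|z|\ge\zeta\|\Theta_j\|\,|z|. \]
Since $a_j=g_jHz$, this yields
\begin{equation}\label{eq:success}
|B_R\cdots B_{i+1}a|\ge c\,\|B_R\cdots B_{j+1}\|\,|a_j|\ge c\,\|B_R\cdots B_{i+1}\|\,|a_j|.
\end{equation}
The same bound holds trivially for $j=R$.

We always have $|a_{j+1}|\ge e^{-Cs^n}|a_j|$. If $j>i$ is not a miss, then \eqref{eq:kappa} and Lemma~\ref{lem:capture}(ii) improve this to $|a_{j+1}|\ge c|a_j|$.

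Let $J=u\lceil\sqrt s\rceil$. Outside an event of probability at most
\[ e^{-J/\#\cG}+\binom Ju\Big(\frac Cs\Big)^u\le s^{-u/3}, \]
some $j\le i+J$ is a success or equals $R$, and fewer than $u$ misses precede it. For this $j$ we have $|a_j|\ge c^Je^{-Cus^n}$, and \eqref{eq:success} gives (ii).
\end{proof}

\begin{thm}\label{thm:escape}
Let $\Sigma$ be a strongly irreducible set of invertible matrices with $\rho=1$. Let $0<\eps\le1/2$, and let $q,T_0\ge1$ be integers. Given any $q$ hyperplanes, there is a nonzero trajectory $x_0,\dots,x_T$ with $T\ge T_0$ and
\[ |x_T|\ge c\,e^{-\eps T/2}|x_0|, \]
such that every $x_k/|x_k|$ is at distance greater than $(qT_0/\eps)^{-C\varphi(\eps)}$ from every hyperplane.
\end{thm}

\begin{proof}
Use Lemma~\ref{lem:chain} with $R=T_0$ and $s=\lceil(K/\eps)^{1/n}\rceil$, where $K$ is a large constant. Write
\[ B_R\cdots B_1=A_{\sigma(0)}^\top\cdots A_{\sigma(T-1)}^\top,\qquad\Phi_k=A_{\sigma(k-1)}\cdots A_{\sigma(0)}. \]
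Then $Rs^n\le T\le CRs^n$, and $\|\Phi_T\|\ge e^{-\eps T/2}$ if $K$ is large enough.

Each $\Phi_k^\top$ has the form $B_R\cdots B_{i+1}B'$, where $B'$ is the product of an initial segment of the word $B_i$. Apply Lemma~\ref{lem:chain}(ii) to $B'a/|B'a|$, for each unit normal $a$, each $i$ and each length of $B'$. These are at most $CqT_0/\eps$ events, and $\log s\ge\frac1n\log(1/\eps)$. With $u=\lceil C\log(qT_0/\eps)/\log(1/\eps)\rceil$, some outcome avoids all of them. Since $|B'a|\ge e^{-Cs^n}$, this outcome satisfies
\[ |\Phi_k^\top a|\ge e^{-Cus^n}\|\Phi_k\|\ge(qT_0/\eps)^{-C\varphi(\eps)}\|\Phi_k\| \]
for all $k\le T$ and all the normals $a$.

For a unit vector $b$, we have $\mu\{x:|\langle b,x\rangle|\le r\}\le Cr$. Hence there is a unit vector $x_0$ with $|\Phi_Tx_0|\ge c\|\Phi_T\|$ and $|\langle\Phi_k^\top a,x_0\rangle|\ge c|\Phi_k^\top a|/(qT)$ for all $k$ and $a$. Take $x_k=\Phi_kx_0$.
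\end{proof}

\subsection{Generalization Guarantees}

A candidate that passes the test on a dense sample can only fail near a few hyperplanes. Theorem~\ref{thm:escape} supplies a fast trajectory that never goes there.

\begin{thm}\label{thm:upper}
Let $\Sigma$ be a strongly irreducible set of invertible matrices. Let $\eps,\delta\in(0,1/2]$ and $p\ge1$. If
\[ N\ge(p/\eps)^{C\varphi(\eps)}\log(1/\delta), \]
then, with probability at least $1-\delta$, every $V\in\cV_p$ satisfies
\[ \rho(\Sigma)\le\frac{\cL(V,S)}{1-\eps}. \]
\end{thm}

\begin{proof}
Put $q=(2M+2)p^2$ and $T_0=\lceil(p/\eps)^K\rceil$, with $K$ a large constant. Let $t=(qT_0/\eps)^{-C\varphi(\eps)}$ be the distance in Theorem~\ref{thm:escape}. By a union bound over a $t/2$-net, $(C/t)^n\log(1/\delta)$ samples are $t$-dense with probability at least $1-\delta$. So assume that $S$ is $t$-dense, and suppose that some $V\in\cV_p$ has $\cL(V,S)\le\gamma:=1-\eps$.

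Let $\ell_1,\ell_2,\dots$ be the distinct linear forms of $V$. Consider the kernels of the nonzero forms among
\[ \ell_a,\qquad\ell_a-\ell_b,\qquad(\ell_a-\ell_b)A_i,\qquad\ell_aA_i-\gamma\ell_b. \]
There are at most $q$ of them. Let $x$ be a unit vector at distance greater than $t$ from all of them. On the ball of radius $t$ around $x$, continuity forces each of $V$ and $V\circ A_i$ to be a single linear form. The difference $V\circ A_i-\gamma V$ has constant sign on this ball, which contains a sample. Hence $V(A_ix)\le\gamma V(x)$.

The trajectory of Theorem~\ref{thm:escape} therefore satisfies $V(x_{k+1})\le\gamma V(x_k)$ for all $k<T$. If $V$ is given by the same form $\ell$ at $x_j$ and $x_k$, with $j\le k$, then
\[ t\,|\ell|\,|x_k|\le V(x_k)\le\gamma^{k-j}V(x_j)\le\gamma^{k-j}|\ell|\,|x_j|. \]
The unknown size of $\ell$ cancels, and $|x_k|\le\gamma^{k-j}|x_j|/t$.

Starting at time $0$, jump to the last time at which the current form is used, make one step, and repeat. This reaches $T$ after at most $p$ jumps and $p$ single steps. Thus $|x_T|\le\gamma^T(C/t)^p|x_0|$. Comparing with the lower bound on $|x_T|$ gives $\eps T/2\le p\log(C/t)+C$, and so
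\[ T_0\le Cp\,\eps^{-2}\log(pT_0/\eps), \]
with $C$ independent of $K$. This is false for large $K$.
\end{proof}

\subsection{Lower Bounds from the Structure of the Network}

We now build networks that violate a false Lyapunov inequality only on a very small set. The starting point is a minimum of norms over past switching sequences, a classical type of Lyapunov function (see \cite{AJPR}). Few sequences matter in this minimum, and a deep network can decode them many letters at a time. We first record two tools.

\begin{lem}\label{lem:gates}
Let $f:\R^d\to\R^{d'}$, with $d,d'\le n+1$, be linear on each relatively open face of an arrangement of $q$ hyperplanes; it need not be continuous. There are networks $f_\Lambda$ without biases, with two hidden layers of width at most $C(q+1)^d$, such that for each $z$ we have $f_\Lambda(z)=f(z)$ for all large $\Lambda$. If $f$ is scalar and nonnegative, and $z$ is restricted to lie outside the hyperplanes, the output weights can be taken nonnegative.
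\end{lem}

\begin{proof}
The first layer computes $\relu(\pm z_j)$ and $\relu(\pm h(z))$ for the forms $h$ defining the arrangement. For each of the at most $(2q+1)^d$ closed faces $E$, a sum $\psi_E$ of these neurons vanishes exactly on $E$. For a linear form $\ell$, the function
\[ \relu(\ell-\Lambda\psi_E)-\relu(-\ell-\Lambda\psi_E) \]
equals $\mathbf 1_E\ell$ at any given point once $\Lambda$ is large. By induction on dimension, the indicator of an open face is a linear combination of indicators of closed faces. This proves the first claim. For the second, sum $\relu(\ell_E-\Lambda\psi_E)$ over the full-dimensional faces, where $\ell_E$ is the form of $f$ on $E$.
\end{proof}

\begin{lem}\label{lem:positive}
Let $\Sigma$ be separated with $\rho=1$. Then $\|A_{uv}\|\ge c\|A_u\|\|A_v\|$ for all words $u,v$. Moreover, there are $k_*\ge1$ and $\gamma_*<1$ such that
\begin{equation}\label{eq:outside}
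\gamma^{k_*}|A_u^{-1}x|_1>|x|_1\qquad\text{whenever }\gamma>\gamma_*,\ |u|=k_*\text{ and }x\notin\cK.
\end{equation}
\end{lem}

\begin{proof}
All entries of a nonempty product are comparable to its norm. This gives the first claim, and hence $\|A_u\|\le C$.

Let $x=A_uy\notin\cK$, and split $y=y^+-y^-$ into its positive and negative parts, both nonzero. By Birkhoff's contraction theorem \cite{Birkhoff}, the coordinatewise ratios of $A_uy^+$ to $A_uy^-$ agree up to a factor $1+Ce^{-c|u|}$. One ratio exceeds $1$ and another is below $1$, so $|x|_1\le Ce^{-c|u|}|y|_1$. Choose $k_*$ so that this factor is at most $1/2$, and put $\gamma_*=2^{-1/k_*}$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $\Sigma$ have an isolated optimal cycle, with $0<|\det A_i|<\rho^n$ for all $i$. Let $\eps\le c$, $m\ge\eps^{-C}$ and $L\ge2$. There is $V\in\cN(L,m)$ with
\[ \mu\Big\{x:\ \max_iV(A_ix)\ge(1-\eps)\rho\,V(x)\Big\}\le m^{-c\varphi(\eps)}. \]
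If $\Sigma$ is also separated, the bound improves to $m^{-cL\varphi(\eps)}$.
\end{thm}

\begin{proof}
Put $\gamma=e^{-2\eps}<1-\eps$, and let $\|\cdot\|_\star$ be an extremal norm.

\emph{Step 1: few words are fast.} For $k\ge C/\eps$, let
\[ \cW_k=\{w:\ |w|\le k,\ \|A_w\|_\star\ge e^{-3\eps k}\}. \]
This set contains all letters and is closed under taking factors. Its words have $\nu(w)\le C\eps k$. Counting the ends and the types of the blocks gives
\[ \#\cW_k\le\sum_{j\le C\eps k}\binom kj(M+|\pi|)^j\le e^{Ck/\varphi(\eps)}. \]
Fix a constant $K$, and say that $w$ is \emph{active} at $x\ne0$ if $\gamma^{|w|}|A_w^{-1}x|\le K|x|$. An active word of length at most $k$ belongs to $\cW_k$. Comparing volumes, the unit vectors at which $w$ is active have measure at most $(K\gamma^{-|w|})^n|\det A_w|$. Let $\Omega_k$ be the set of unit vectors at which some word of length at least $k$ is active. For small $\eps$,
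\begin{equation}\label{eq:omega}
\mu(\Omega_k)\le\sum_{j\ge k}K^ne^{Cj/\varphi(\eps)+2n\eps j}\max_i|\det A_i|^j\le e^{-ck}.
\end{equation}

\emph{Step 2: two layers.} Define
\[ V_k(x)=\min_{|w|\le k}\gamma^{|w|}|A_w^{-1}x|_1. \]
If a minimizer $w$ has $|w|<k$, the word $iw$ shows that $V_k(A_ix)\le\gamma V_k(x)$. Comparison with the empty word shows that minimizers are active, for a suitable $K$. So the inequality holds at all unit vectors outside $\Omega_k$, and the minimum may be restricted to $\cW_k$.

Thus $V_k$ uses at most $2^n\#\cW_k$ linear forms, and it is linear on the faces of the arrangement defined by their differences. For $k=\lfloor c\varphi(\eps)\log m\rfloor$, the second part of Lemma~\ref{lem:gates} applies within width $m-1$. Adding the neuron $|x|_1/\Lambda$, and identity layers if $L>2$, gives elements of $\cN(L,m)$ that converge to $V_k$ outside finitely many hyperplanes as $\Lambda\to\infty$. Since $\gamma<1-\eps$, dominated convergence shows that one of them has a violation set of measure at most $2e^{-ck}$. This proves the first claim, and the second for $L<14$.

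\emph{Step 3: a function for deep networks.} Let $\Sigma$ be separated and $L\ge14$. Put
\[ b=\lfloor c\varphi(\eps)\log m\rfloor,\qquad h=\lfloor(L-6)/8\rfloor,\qquad k=hb,\qquad J=4h+2,\qquad\cD=\cW_b. \]
Let $\cD^j$ be the set of concatenations of $j$ words of $\cD$, possibly empty.

We claim that $\cW_k\subseteq\cD^{J-1}$. Parse $w\in\cW_k$ by repeatedly removing its longest prefix in $\cD$. Two consecutive phrases form a word outside $\cD$, which has length greater than $b$ or extremal norm less than $e^{-3\eps b}$. Among disjoint pairs of phrases, at most $h$ are of each kind. So there are at most $4h+1$ phrases.

Call $w$ \emph{admissible} for $x\ne0$ if $w$ is empty or $x\in A_w\cK$. By separation, of two admissible words one is a prefix of the other. Let $\bar V=V_{k_*}$, which is comparable to $|x|$ and has boundedly many linear forms. Define
\[ V(x)=\min\big\{\gamma^{|w|}\bar V(A_w^{-1}x):\ w\in\cD^J\text{ admissible for }x\big\}. \]
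If $x\notin\cK$, only the empty word is admissible. By \eqref{eq:outside}, no word of length $k_*$ attains the minimum defining $\bar V(x)$. Hence $V(A_ix)\le\bar V(A_ix)\le\gamma\bar V(x)=\gamma V(x)$.

If $x\in\cK$ is a unit vector outside $\Omega_k$, a minimizer $w$ is active, for a suitable $K$. So $|w|<k$ and $w\in\cW_k\subseteq\cD^{J-1}$. Then $iw\in\cD^J$ is admissible for $A_ix$, and again $V(A_ix)\le\gamma V(x)$.

\emph{Step 4: the deep network.} For $(y,z)\in\R^n\times\R$, let $u$ be the longest word of $\cD$ that is admissible for $y$, or the empty word if $y=0$. Put
\[ f(y,z)=\Big(\gamma^{|u|}A_u^{-1}y,\ \ \min\Big\{z,\ \min_{v\text{ prefix of }u}\gamma^{|v|}\bar V(A_v^{-1}y)\Big\}\Big). \]
Iterate $f$ from $(x,|x|_1)$, and let $u_1,u_2,\dots$ be the selected words. Since $\cD$ is closed under factors, induction on $j$ shows that the admissible words of $\cD^j$ are exactly the prefixes of $u_1\cdots u_j$. After $J$ iterations, the last coordinate is therefore $V(x)$.

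The map $f$ is linear on the faces of an arrangement of at most $(C\#\cD)^2$ hyperplanes. By Lemma~\ref{lem:gates}, each iteration takes two layers of width at most $m-1$. Add a first layer for $x$ and $|x|_1$, and carry $|x|_1$ along. A last layer outputs $\relu(z)+|x|_1/\Lambda$. This uses $2J+2\le L$ layers, and we pad with identity layers. For each $x$, all $J$ iterations are exact once $\Lambda$ is large, so these candidates converge pointwise to $V$. We conclude from \eqref{eq:omega} as in Step~2, now with $k\ge cL\varphi(\eps)\log m$.
\end{proof}

We can now answer Problem~\ref{prob}.

\begin{thm}\label{thm:main}
Let $\Sigma$ be a strongly irreducible set of invertible matrices, and let $\eps\le c$, $m\ge\eps^{-C}$ and $L\ge2$. Then
\[ N^*\big(\cN(L,m),(1-\eps)\rho\big)\le m^{CL/(\eps\log(1/\eps))}. \]
If $\Sigma$ is also separated and has an isolated optimal cycle, then
\[ N^*\big(\cN(L,m),(1-\eps)\rho\big)\ge m^{cL/(\eps\log(1/\eps))}. \]
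In every dimension $n\ge2$, the pairs of matrices satisfying all these hypotheses include a set of positive Lebesgue measure.
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and \eqref{eq:pieces}. Positive matrices satisfy $|\det A_i|<\rho^n$ by Perron's theorem, so Theorem~\ref{thm:lower} applies. Fewer than $\frac12m^{cL\varphi(\eps)}$ samples miss its violation set with probability greater than $1/2$, which gives the lower bound.

Finally, take distinct positive probability vectors $y_1,y_2$ with $y_2<2y_1$ entrywise. Consider invertible pairs $(A_1,A_2)$ near $(y_1\mathbf1^\top,\frac12y_2\mathbf1^\top)$. They are separated. The Perron eigenpair $(\lambda,v)$ of $A_1$ satisfies $A_2v\le\theta\lambda v$ with $\theta<1$, so $\rho=\lambda$ and the one-letter word $1$ is an isolated optimal cycle. Almost all these pairs are strongly irreducible.
\end{proof}

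\subsection{The Exact Exponent in the Plane}

Let $n=2$ and let $\Sigma$ be separated. Let $r_w$ be the length of the arc $I_w$ of unit vectors in $A_w\R^2_+$. Call $w$ \emph{$\gamma$-fast} if $\|A_w\|_1\ge\gamma^{|w|}$, and define
\[ d(\gamma):=\inf\Big\{\alpha>0:\ \sum_{w\ \gamma\text{-fast}}r_w^\alpha<\infty\Big\}. \]
This critical exponent measures the dimension of the set of directions reached by signals that grow at rate at least $\gamma$. Exponents of this kind are studied in the multifractal analysis of matrix products \cite{Feng}.

\begin{thm}\label{thm:plane}
Let $\Sigma\subset\R^{2\times2}$ be separated. For all $\gamma<\rho$ close enough to $\rho$, we have $0<d(\gamma)\le1$ and
\[ N^*(\cV_p,\gamma)=p^{1/d(\gamma)+o(1)}\qquad\text{as }p\to\infty. \]
\end{thm}

\begin{proof}
Let $\gamma_*<\gamma<1$. Since the columns of $A_w$ have comparable norms, $r_w$ is comparable to $|\det A_w|/\|A_w\|^2$. Hence $r_{uv}\ge c_0r_ur_v$ for a constant $c_0\in(0,1]$. Birkhoff's theorem gives $r_w\le Ce^{-c|w|}$.

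\emph{Step 1: properties of $d$.} Arcs of words of equal length are disjoint, so $d\le1$. In each length there is a word $u$ with $\|A_u\|_1\ge1$. If $u$ is long, all concatenations of the two words $u1$ and $u2$ are $\gamma$-fast by Lemma~\ref{lem:positive}, so $d(\gamma)>0$.

Given $\gamma_1<\gamma_2<1$, put $\beta=\log(\gamma_2/\gamma_1)/\log(1/\gamma_2)$. Append to each $\gamma_1$-fast word $w$ such a word $u$, of length $\lceil\beta|w|\rceil$ plus a large constant. This maps $\gamma_1$-fast words injectively to $\gamma_2$-fast words, and $r_{wu}/r_w^{1+C\beta}$ is bounded below. So $d(\gamma_2)\le d(\gamma_1)\le(1+C\beta)d(\gamma_2)$, and $d$ is continuous. From now on, constants may depend on $\gamma$ and $\alpha$.

\emph{Step 2: lower bound.} Let $\alpha>d(\gamma)$, and choose $\gamma'\in(\gamma_*,\gamma)$ with $d(\gamma')<\alpha$. For large $N$, put
\[ V(x)=\min\{\gamma'^{\,|w|}|A_w^{-1}x|_1:\ r_w\ge1/N\}. \]
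Only $\gamma'$-fast words attain the minimum, and at most $CN^\alpha$ of them occur in it. The lower envelope of $j$ line segments has $j^{1+o(1)}$ pieces \cite{HS}. Applying this on the sides of a square shows that $V$ has at most $N^{\alpha+o(1)}$ pieces.

Suppose $V(A_ix)>\gamma'V(x)$ for a unit vector $x$, and let $w$ be a minimizer at $x$. Then $r_{iw}<1/N$, so $r_w\le C/N$. Write $w=w'u$ with $|u|=k_*$. The word $w'$ also occurs in the minimum, so \eqref{eq:outside} forces $A_{w'}^{-1}x\in\cK$. Thus $x\in\pm I_{w'}$, and $r_{w'}\le C/N$. The set of such $x$ has measure at most $CN^{\alpha-1}$. With probability at least $3/4$, it contains at most $CN^\alpha$ samples.

Almost surely, no sample is parallel to another sample or to the image of a sample. We can therefore raise $V$ in a narrow sector around each violating sample, at a cost of three pieces each, without changing any other value used in the loss. The resulting candidate has at most $N^{\alpha+o(1)}$ pieces and loss at most $\gamma'$. Hence $N^*(\cV_p,\gamma)\ge p^{1/\alpha-o(1)}$.

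\emph{Step 3: upper bound.} Let $0<\alpha<d(\gamma)$, and choose $\gamma'\in(\gamma,1)$ with $d(\gamma')>\alpha$. Since $r_w$ decays exponentially, the sums $D_b$ of $r_w^\alpha$ over the $\gamma'$-fast words of length $b$ are unbounded. Fix a large $b$ with $D_b\ge c_0^{-\alpha}$. By Lemma~\ref{lem:positive}, concatenations of these words grow at a rate strictly greater than $\gamma$.

Draw such words $u_j$, $j\in\mathbb Z$, independently with probabilities $r_u^\alpha/D_b$. Any given concatenation $w$ then has probability at most $r_w^\alpha$. Start at the unit vector $x_0$ common to the arcs of $u_0u_{-1}\cdots u_{-h}$, $h\ge0$, and follow the trajectory with $x_{jb}=A_{u_j\cdots u_1}x_0$.

Suppose that $S$ is $t$-dense and that $V\in\cV_p$ has $\cL(V,S)<\gamma$. The functions $V\circ A_i-\gamma V$ have at most $Cp$ pieces. So they are nonpositive on the circle outside at most $Cp$ exceptional arcs of length $Ct$.

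Let $J_j$ be the first arc of length less than $t$ among those of $u_j$, $u_ju_{j-1}$, and so on. It contains the direction of $x_{jb}$ and depends on at most $C\log(1/t)$ consecutive words. Its possible values are disjoint arcs of length at least $ct$, each of probability at most $t^\alpha$. Call $j$ \emph{bad} if the image of $J_j$ under some product of length less than $b$ meets the direction of an exceptional arc. This has probability at most $Cpt^\alpha$.

The Lov\'asz local lemma \cite[Chapter~5]{AS} says that finitely many events of probability at most $1/(e(D+1))$, each mutually independent of all but $D$ others, can be avoided together. If $Cpt^\alpha\log(1/t)\le1$, we thus obtain arbitrarily long trajectories with no bad index. Along them $V(x_k)\le\gamma^kV(x_0)$, while $|x_k|$ grows at a fixed larger rate. This is impossible, since $V$ is comparable to $|\cdot|$.

The condition holds for some $t=p^{-1/\alpha-o(1)}$, and $Ct^{-1}\log(1/t)$ samples are $t$-dense with probability at least $1/2$. Hence $N^*(\cV_p,\gamma)\le p^{1/\alpha+o(1)}$. Letting $\alpha\to d(\gamma)$ in both bounds finishes the proof.
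\end{proof}

\section{Evaluation on the Benchmarks}

\subsection{Two Reference Systems}

We apply the results analytically to the two systems used in \cite{DEJA}.

\begin{exmp}[Low dimension]\label{ex:low}
The first benchmark is
\[ A_1=\begin{bmatrix}1.5519&0.4474\\7.6412&7.4716\end{bmatrix},\qquad A_2=\begin{bmatrix}0.4750&9.1755\\1.8955&0.1850\end{bmatrix}. \]
The columns of $A_1$ have slopes above $4.9$ and those of $A_2$ have slopes below $4$, so the pair is separated. Each matrix has eigenvalues of distinct moduli, and the two have no common eigenvector, so the pair is strongly irreducible.

Let $\lambda^3$ be the Perron eigenvalue of $A_1^2A_2$, with $\lambda\approx8.6881$, and let $v_1$ be its Perron vector. Put $v_2=A_2v_1/\lambda$ and $v_3=A_1v_2/\lambda$, so that $A_1v_3=\lambda v_1$. Numerically,
\[ v_1\approx(0.08400,\,1),\qquad v_2\approx(1.06070,\,0.03962),\qquad v_3\approx(0.19151,\,0.96696). \]
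With $\theta=0.998$, the three remaining images satisfy, entrywise,
\begin{align*}
A_1v_1/\lambda&\approx(0.0665,\,0.9339)\le\theta v_1,\\
A_2v_2/\lambda&\approx(0.0998,\,0.2323)\le\theta v_3,\\
A_2v_3/\lambda&\approx(1.0317,\,0.0624)\le\theta\,(0.97v_2+0.03v_3).
\end{align*}
Applying these relations letter by letter bounds $A_wv_1/\lambda^{|w|}$ by a convex combination of vectors $\theta^jv_l$, where $j$ counts the inequalities used. Between two of them the word follows the cycle $112$, so $\nu(w)\le2j+1$. Hence $\rho=\lambda$ and $112$ is an isolated optimal cycle. Theorem~\ref{thm:plane} and both bounds of Theorem~\ref{thm:main} apply.
\end{exmp}

\begin{exmp}[High dimension]
The second benchmark consists of eight $8\times8$ matrices with $\rho=1$. Each has rank one, with range spanned by a vector with entries $\pm1$. It falls outside Theorem~\ref{thm:upper}, and the conclusion fails. Writing $x^{(j)}$ for the coordinates, consider
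\[ V(x)=\big||x^{(1)}|-|x^{(2)}|\big|+\eta\Big(|x^{(1)}|+|x^{(2)}|+\sum_{j\ge3}\relu(x^{(j)})+\relu\Big(-\sum_{j\ge3}x^{(j)}\Big)\Big). \]
For $\eta>0$ this belongs to $\cN(2,11)$. The first term vanishes at every $A_ix$ and is almost surely positive at every sample. So $\cL(V,S)\to0$ as $\eta\to0$. With two hidden layers, the infimum of the loss is zero for every sample size.
\end{exmp}

\subsection{Convexity as a Remedy}

The candidates behind the lower bounds are not convex. For convex ones, a covering argument of the kind used for quadratic templates \cite{Kenanian} is enough, whatever the size of the network.

\begin{thm}\label{thm:convex}
Let $\Sigma$ be irreducible and let $S$ be $t$-dense with $t\le c$. Every convex candidate $V$ satisfies $\rho\le\cL(V,S)+Ct$.
\end{thm}

\begin{proof}
Assume $\gamma:=\cL(V,S)<\rho$, and scale $V$ so that its maximum on the sphere is $1$. Then $V$ is $1$-Lipschitz, and $V\ge\langle a,\cdot\rangle$ for some unit vector $a$. By density, the norm $|x|_V=\max\{V(x),V(-x)\}$ satisfies $|A_ix|_V\le\gamma|x|_V+Ct|x|$. For $x\ne0$, the vectors $A_wx$ with $|w|<n$ span $\R^n$. By compactness,
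\[ c|x|\le\max_{|w|<n}|\langle a,A_wx\rangle|\le C|x|_V+Ct|x|. \]
For small $t$ this gives $|x|\le C|x|_V$, and so $|A_ix|_V\le(\gamma+Ct)|x|_V$.
\end{proof}

\noindent Thus $C\eps^{-(n-1)}\log(1/\eps)$ samples suffice for all convex candidates at once. These include $\cN(1,m)$ for every $m$, so the condition $L\ge2$ in Theorem~\ref{thm:main} cannot be relaxed.

\section{Conclusions}

We have determined, up to a constant factor in the exponent, how much data makes the loss of a neural Lyapunov function a valid bound on the JSR. For almost every system with at least two modes, a finite amount suffices without any control of the weights. This amount can be exponential in the depth and almost exponential in $1/\eps$, even in the plane. Convex architectures avoid both costs.

Two limitations remain. The constants depend on the system, and our proof of the upper bound does not compute them, so turning it into a numerical certificate requires further information on the system. The lower bounds concern the best loss in the class, and we do not know whether gradient descent finds the networks that attain them.

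\end{document}
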